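# Separating Shared from Study-Specific Covariance in Subspace Factor Analysis: An Exact Criterion for Three Studies and Lower Bounds from Four On

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace factor analysis (SUFA) splits the covariance matrices of several studies into a shared part and low-rank study-specific parts. It was introduced with a linear-algebraic criterion for this split to be identifiable, and with a nearly parametric posterior contraction rate. We study how far guarantees of this kind can go. We assume known latent dimensions, study-specific loadings of full rank, and the Anderson–Rubin condition on the shared loadings.

With two studies the shared covariance is never identifiable. With three we give a necessary and sufficient condition, which involves a triangle inequality. With four, deciding identifiability is coNP-hard. With five it is complete for the universal theory of the reals, and the identified set can be homeomorphic to any nonempty compact real algebraic set.

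We also construct identifiable five-study models with $22k$ shared factors in which the posterior contracts at exactly the rate $n^{-1/2^{k+1}}$. This holds for every positive continuous prior density, and for the SUFA prior at almost every loading matrix. The four- and five-study examples are non-generic, but they satisfy the rank conditions originally proposed for the model.

## 1 Introduction

When several studies measure the same variables, the covariance they have in common is often the scientific target. In gene expression analysis, for example, it is read as the network that would replicate on another platform. That reading requires the data to determine which variation is shared.

Multi-study factor analysis (De Vito et al., 2019) gives each study its own loadings in addition to the common ones. Chandra, Dunson and Xu (2023), henceforth CDX, proposed SUFA, in which the study-specific loadings lie in the column space of the shared ones. They call a transfer of covariance between the two components *information switching*.

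Their Lemma 1 states a necessary and sufficient condition for switching. For study-specific loadings of full rank, it says that switching occurs exactly when their column spaces contain a common line. Their Theorem 1 deduces generic identifiability when the study-specific ranks sum to at most the shared rank. Their Theorem 2 states a contraction rate of $n^{-1/2}$, times powers of the dimensions and signal size.

We show that the criterion is incorrect, and we determine for which numbers of studies it has an efficient replacement. Theorem 1 supplies the replacement for two and three studies. Theorem 2 shows that from four studies on there is no polynomial-time criterion, unless P = NP. Theorem 3 shows that five studies can encode arbitrary systems of polynomial equations.

One might instead assume identifiability and hope to keep the other guarantees. Theorem 4 and Corollary 1 show that no polynomial contraction rate follows from that assumption. Corollary 2 shows that computing an identifiable shared covariance is hard even from the population covariances. The generic identifiability claimed by CDX does hold for three or more studies.

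Section 2 describes the model and presents the identifiability results. Section 3 treats contraction rates, Section 4 treats computation, and Section 5 discusses scope. Proofs are in the Appendix.

## 2 Subspace Factor Analysis and Its Identified Set

Study $s=1,\dots,S$ supplies $n_s$ independent observations from $\mathrm N_d(0,\Sigma_s)$, where

$$\Sigma_s=\Sigma+\Gamma_s,\qquad \Sigma=\Lambda\Lambda^{\rm T}+\Delta,\qquad \Gamma_s=\Lambda A_sA_s^{\rm T}\Lambda^{\rm T}. \tag{1}$$

Here $\Lambda$ is $d\times q$, $A_s$ is $q\times q_s$ with $q_s\ge1$, and $\Delta$ is positive diagonal. Write $\Theta=(\Lambda,\Delta,A_1,\dots,A_S)$ and $n=\sum_s n_s$.

The *identified set* $\mathcal I$ consists of the shared covariances of all parameters with the same dimensions and the same $\Sigma_1,\dots,\Sigma_S$. We call $\Sigma$ *identifiable* if $\mathcal I=\{\Sigma\}$, and take information switching to mean that it is not. With $\operatorname{col}$ denoting column space, we use two conditions on the true parameter. Competing parameters are unrestricted.

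**(C1)** Each $A_s$ has full column rank. After any one row of $\Lambda$ is deleted, the remaining rows contain two disjoint submatrices of rank $q$.

**(C2)** $\sum_s q_s\le q$ and $\bigcap_s\operatorname{col}A_s=\{0\}$.

The row-deletion property in (C1) is due to Anderson and Rubin (1956). It identifies $\Delta$, so the difficulties below do not come from ordinary factor analysis. Condition (C2) combines the rank budget and the criterion of CDX.

It is convenient to allow correlated latent coordinates:

$$\Sigma=LBL^{\rm T}+\Delta,\qquad \Gamma_s=LP_sL^{\rm T},\qquad B\succ0,\quad P_s\succeq0,\quad \operatorname{rank}P_s=q_s. \tag{2}$$

This is (1) with $\Lambda=LB^{1/2}$ and $A_sA_s^{\rm T}=B^{-1/2}P_sB^{-1/2}$. In decision problems the input is a rational tuple $(B,P_1,\dots,P_S)$, with $L=[I_q\ I_q\ I_q]^{\rm T}$ and $\Delta=I$. Then (C1) holds automatically.

**Related works:** In the multi-source models of Yang and Ma (2025) and Gu, Liao and Cai (2026), the shared structure is identified by comparing loading spaces across sources. In SUFA all studies have the same loading space, so those conditions do not apply.

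The closest matrix result is that of Stott (2016), who parametrized the maximal lower bounds of two symmetric matrices by hyperbolic rotations. Our two-study statement is an application of that mechanism, and the inversion in Lemma 1(b) also appears there. The linearized problem asks for the quadrics containing given subspaces. Carlini, Catalisano and Geramita (2009) solved it for generic subspaces.

Dörfler et al. (2024) proved that deciding identifiability in linear structural equation models is hard for the universal theory of the reals. Their input includes a graph, which carries the encoded equations. Here there is no graph, and only four or five rank constraints are available. Tunçel, Vavasis and Zhou (2022) proved hardness of the low-rank plus diagonal decomposition. There the difficulty is finding $\Delta$, which is known in our reductions.

The progression from three to four to five studies was suggested by the classification of subspace arrangements (Gelfand and Ponomarev, 1972). Encoding equations geometrically follows Mnëv (1988), and repeated squaring is a standard device in that literature (Schaefer, Cardinal and Miltzow, 2024). Slow estimation rates governed by polynomial systems are known for overfitted mixtures (Ho and Nguyen, 2016).

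### 2.1 Model Identifiability

For positive semidefinite matrices $P=(P_1,\dots,P_S)$, define

$$\mathcal Z(P)=\{C=C^{\rm T}:\ P_s+C\succeq0\ \text{ and }\ \operatorname{rank}(P_s+C)\le\operatorname{rank}P_s\ \text{ for all }s\}.$$

**Lemma 1.** *Assume (C1) and the representation (2).*

*(a) $\mathcal I=\{\Sigma-LCL^{\rm T}: C\in\mathcal Z(P),\ C\prec B\}$.*

*(b) Let $B=I$ and $Q_s=I-(I+P_s)^{-1}$. Then $C\mapsto(I-C)^{-1}-I$ maps the matrices $C$ in (a) bijectively onto $\mathcal Z(Q)$.*

*(c) For any positive semidefinite tuple $P$ with $\operatorname{col}P_r\cap\operatorname{col}P_s=\{0\}$, every $C\in\mathcal Z(P)$ satisfies $\operatorname{col}C\subseteq\operatorname{col}P_r+\operatorname{col}P_s$.*

When two column spaces meet trivially, part (c) lets us replace $B$ by $B\oplus I$ and $P_s$ by $P_s\oplus0$ without creating new switches. We call this *padding*. It enforces the rank budget in (C2) at no cost.

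For intuition, take three studies with $P_s=a_sa_s^{\rm T}$, where

$$B=\begin{bmatrix}5&-4\\-4&5\end{bmatrix},\qquad a_1=\begin{bmatrix}1\\4\end{bmatrix},\quad a_2=\begin{bmatrix}2\\2\end{bmatrix},\quad a_3=\begin{bmatrix}4\\1\end{bmatrix}. \tag{3}$$

Each $B+P_s$ is diagonal. It is therefore unchanged if we reverse the signs of the off-diagonal entries of $B$ and of the second entry of each $a_s$. The shared latent correlation may be $-0.8$ or $+0.8$, although no two studies share a specific direction. Padding with one factor gives (C2).

#### 2.1.1 Two and Three Studies

For $u=A_sx$, put $|u|_s^2=\|x\|^2+\|u\|^2$. When $S=3$, define the space of *relations*

$$\mathcal R=\{(u_1,u_2,u_3):\ u_s\in\operatorname{col}A_s,\ u_1+u_2+u_3=0\}.$$

**Theorem 1 (Exact criterion).** *Assume (C1). If $S=2$, then $\mathcal I$ is infinite. If $S=3$, then $\Sigma$ is identifiable if and only if one of the following holds.*

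*(a) For some labelling of the studies, every nonzero relation has $u_1=0$ and $|u_2|_2\ne|u_3|_3$. This includes $\mathcal R=\{0\}$.*

*(b) $\mathcal R$ is spanned by one relation with three nonzero components, and each of $|u_1|_1,|u_2|_2,|u_3|_3$ is at most the sum of the other two.*

*If $\mathcal R$ is as in (b) but a triangle inequality fails, then $\mathcal I$ has exactly two elements. In all other non-identifiable cases it is infinite.*

In the coordinates (2), $|u|_s^2=u^{\rm T}(P_s^++B^{-1})u$, so the criterion can be checked in polynomial time. In example (3) the relation is $2a_1-5a_2+2a_3=0$. Its lengths are $2\sqrt{14}$, $15$ and $2\sqrt{14}$, and $15>4\sqrt{14}$.

Thus identifiability depends on the strengths of the loadings as well as on their column spaces. One step that fails in the proof of Lemma 1 of CDX takes the union of the spaces $(\operatorname{col}A_s)^\perp$ to be $\mathbb R^q$, when only their sum is.

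If $S\ge3$ and $[A_1\ \cdots\ A_S]$ has full column rank, then (a), applied to any three studies, gives identifiability. Under (C1), Theorem 1 of CDX is therefore correct for $S\ge3$ and false for $S=2$.

#### 2.1.2 Four Studies

Consider a graph on $k$ vertices, positive integers $w_1,\dots,w_k$, and an integer $1\le\kappa\le\sum_iw_i^2$. Let $\mathcal Y$ be the set of indicator vectors $y$ of independent sets with $\sum_iw_i^2y_i\ge\kappa$.

**Theorem 2 (No efficient criterion).** *One can compute in polynomial time rational matrices $\Sigma_1,\dots,\Sigma_4$ with the following property. If $\mathcal Y$ is nonempty, they are the covariances of a SUFA model with $q=4k$ and $q_s=k$, satisfying (C1)–(C2), whose identified set is in bijection with $\mathcal Y$.*

*For every fixed $S\ge4$, deciding identifiability is coNP-hard, even under (C2).*

The construction uses $k$ sign ambiguities like (3). The fourth study prevents them from mixing. Positive definiteness of the shared component then selects which combinations of signs are allowed.

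#### 2.1.3 Five Studies

The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding that a polynomial system has no real solution. It contains coNP.

**Theorem 3 (Universality).** *(a) Every nonempty compact real algebraic set is homeomorphic to the identified set of a five-study model satisfying (C1)–(C2).*

*(b) For every fixed $S\ge5$, deciding identifiability is $\forall\mathbb R$-complete, even under (C2). Deciding whether $\Sigma$ is an isolated point of $\mathcal I$ is also $\forall\mathbb R$-hard.*

The theorem rests on an explicit encoding. Call a system in unknowns $y_1,\dots,y_p$ *elementary* if every unknown occurs and each equation has the form $\sum_jc_jy_{i_j}=0$ or $y_{i_0}^2+\sum_jc_jy_{i_j}=0$. In the second form the sum may be empty.

**Lemma 2.** *Given an elementary system with $m$ terms in total, there are positive semidefinite $P_1,\dots,P_5$ of order $4m$ and an injective linear map $H$ such that*

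$$\mathcal Z(P)=\{(I+H(y))^{-1}-I:\ y\in(-1,1)^p\text{ solves the system}\}.$$

*The eigenvalues of the symmetric matrix $H(y)$ are the numbers $\pm y_i$. The nonzero eigenvalues of each $P_s$ lie in $\{1/2,1\}$, the ranks sum to at most $11m$, and $\operatorname{col}P_1\perp\operatorname{col}P_2$. For rational coefficients, the $P_s$ are rational and computable in polynomial time.*

## 3 Posterior Contraction Rates

**Data-generating mechanism:** Fix $k\ge1$ and put $K=2^k$. Apply Lemma 2 to

$$y_1^2=y_2,\quad y_2^2=y_3,\quad\dots,\quad y_{k-1}^2=y_k,\quad y_k^2=0, \tag{4}$$

which has $m=2k-1$ terms. Pad to $q=22k$, and choose $A_{0s}$ of full column rank with $A_{0s}A_{0s}^{\rm T}=P_s$. Take any $\Lambda_0$ with the row-deletion property and any positive diagonal $\Delta_0$.

The resulting $\Theta_0$ satisfies (C1)–(C2). Its shared covariance $\Sigma_0$ is identifiable, because zero is the only solution of (4). No study-specific factor is weak: the singular values of each $A_{0s}$ lie in $[1/\sqrt2,1]$.

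**Specifics of the prior:** The fitted model has the true dimensions. Recall that (1) is invariant under the rotations $(\Lambda,A_s)\mapsto(\Lambda O,O^{\rm T}A_sO_s)$.

**(D1)** The prior is proper and fixed. It has a Lebesgue density whose average over these rotations is bounded above and away from zero near $\Theta_0$.

Every positive continuous density satisfies (D1). The prior of CDX is Dirichlet–Laplace $\mathrm{DL}(a)$ on $\Lambda$ (Bhattacharya et al., 2015), i.i.d. centred Gaussian on the $A_s$, and log-normal on $\Delta$.

**Lemma 3.** *For every fixed $a>0$, the prior of CDX satisfies (D1) at Lebesgue-almost every $\Lambda_0$.*

**Contraction results:** Write $\mathcal D_n$ for the data and $\|\cdot\|_2$ for the spectral norm.

**Theorem 4 (Exact rate).** *Let $\Theta_0$ be as above, and let $\varepsilon_n=n^{-1/(2K)}$.*

*(a) If (D1) holds and $\liminf n_s/n>0$ for all $s$, then for every $M_n\to\infty$,*

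$$\mathbb E_{\Theta_0}\,\Pi\big(\varepsilon_n/M_n\le\|\Sigma-\Sigma_0\|_2\le M_n\varepsilon_n\mid\mathcal D_n\big)\to1.$$

*(b) For any sample sizes there is a parameter $\Theta_1$ of the same dimensions, satisfying (C1)–(C2) and with identifiable shared covariance, such that every estimator satisfies*

$$\max_{\Theta\in\{\Theta_0,\Theta_1\}}\mathbb P_\Theta\Big(\|\widehat\Sigma-\Sigma\|_2\ge\tfrac12s_{\min}^2(\Lambda_0)\min\{1/3,\varepsilon_n\}\Big)\ge\tfrac14 .$$

By (b), an error of $s_{\min}^2(\Lambda_0)/6$ persists for all $n\le3^{2^{k+1}}$. This sample size is doubly exponential in the number of shared factors.

Theorem 2 of CDX concerns growing dimensions. It states the rate $c_n^6\{s_nq_{0n}\log(d_nq_n)\}^{3/2}n^{-1/2}$, where $s_n$ is the column sparsity, $c_n$ bounds the variances, and $q_{0n},q_n$ are the true and fitted ranks. Letting $k$ grow slowly places our example in that setting.

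**Corollary 1.** *There is a sequence of five-study models and priors satisfying the hypotheses of Theorem 2 of CDX, with identifiable shared covariances, $c_n=\log n$ and $d_n=O(\log\log n)$, such that for every $\gamma>0$,*

$$\mathbb E\,\Pi\big(\|\Sigma-\Sigma_{0n}\|_2\le n^{-\gamma}\mid\mathcal D_n\big)\to0.$$

That theorem therefore fails as stated, and adding identifiability to its hypotheses does not repair it.

## 4 Limits on Computation

CDX give a sampler whose cost per iteration is polynomial in the dimensions and free of $n$. The next result limits any worst-case guarantee on the total cost of recovering $\Sigma$.

**Corollary 2.** *Suppose a randomized polynomial-time algorithm is given the dimensions and exact rational covariances $\Sigma_1,\dots,\Sigma_4$ of a model satisfying (C1)–(C2). Suppose that, whenever $\Sigma$ is identifiable, it returns $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma\|_2<1/2$ with probability at least $2/3$. Then NP = RP.*

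The conclusion holds even if $\Delta$ and the shared subspace are also supplied.

## 5 Discussion

Under (C1), and unless P = NP, information switching has an efficient necessary and sufficient criterion for two or three studies and for no larger number. With five studies, identifiability alone gives no dimension-free exponent for the contraction rate.

These are worst-case statements. Under the rank budget and $S\ge3$, our examples lie in the null set where $[A_1\ \cdots\ A_S]$ loses rank. They show that a contraction theorem needs more than a rank budget, even when each $A_s$ is well conditioned. A natural candidate is a lower bound on the smallest singular value of that augmented matrix.

We have not shown that five is the least number of studies for Theorems 3 and 4, or that the rate in Theorem 4 is the slowest possible. Structural zeros in $\Lambda$ define a smaller model, whose identified sets may be smaller.

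## Appendix

### A.1 Proofs of the Identifiability Results

**Proof of Lemma 1.** We prove a slightly stronger claim for later use. Suppose $\Sigma_s=R+\tilde\Gamma_s+\tilde\Delta$ for all $s$, where $R,\tilde\Gamma_s\succeq0$, $\tilde\Delta$ is diagonal, $\operatorname{rank}(R+\tilde\Gamma_s)\le q$ and $\operatorname{rank}\tilde\Gamma_s\le q_s$. Then

$$\tilde\Delta=\Delta,\qquad R=L(B-C)L^{\rm T},\qquad \tilde\Gamma_s=L(P_s+C)L^{\rm T}\quad\text{for some }C\in\mathcal Z(P). \tag{5}$$

Fix a row $j$. Choose disjoint sets $J,J'$ of $q$ other rows with $L_J$ and $L_{J'}$ invertible. The minor of $R+\tilde\Gamma_1$ on rows $\{j\}\cup J$ and columns $\{j\}\cup J'$ vanishes. It also equals $(\Delta-\tilde\Delta)_{jj}\det\{L_J(B+P_1)L_{J'}^{\rm T}\}$. Hence $\tilde\Delta=\Delta$. Now $R$ and $\tilde\Gamma_s$ are semidefinite summands of $L(B+P_s)L^{\rm T}$, so their column spaces lie in $\operatorname{col}L$. This gives (5).

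(a) In a SUFA parameter $\operatorname{col}\tilde\Gamma_s\subseteq\operatorname{col}R$, so $R$ has rank $q$ and $C\prec B$. Conversely, each $C\in\mathcal Z(P)$ with $C\prec B$ gives a SUFA parameter through (2).

(b) Put $M_s=I+P_s$ and $D=(I-C)^{-1}-I$. Then

$$P_s+C=M_s-(I-C),\qquad Q_s+D=(I-C)^{-1}-M_s^{-1}.$$

On positive definite matrices, inversion reverses the semidefinite order and preserves the rank of a difference. Moreover, $D\in\mathcal Z(Q)$ implies $I+D\succeq M_s^{-1}\succ0$, so the map is onto.

(c) The matrix $(P_r+C)-(P_s+C)=P_r-P_s$ has column space $\operatorname{col}P_r\oplus\operatorname{col}P_s$. This lies in $\operatorname{col}(P_r+C)+\operatorname{col}(P_s+C)$, whose dimension is no larger. The two spaces coincide, and so contain $\operatorname{col}C$. ∎

**Proof of Theorem 1.** By Lemma 1 it suffices to count $\mathcal Z(Q)$, where $Q_s=A_s(I+A_s^{\rm T}A_s)^{-1}A_s^{\rm T}$. Put $U_s=\operatorname{col}A_s$. For $u\in U_s$ we have $u^{\rm T}Q_s^+u=|u|_s^2$.

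We use shorted operators (Anderson, 1971). Write $Q_s=FF^{\rm T}$ with $F$ of full column rank. For a subspace $W$, let $Q_s[W]=F\Pi_WF^{\rm T}$, where $\Pi_W$ projects orthogonally onto $\{x:Fx\in W\}$. If the columns of $E$ form a basis of $W\cap U_s$, then

$$Q_s[W]=E(E^{\rm T}Q_s^+E)^{-1}E^{\rm T}. \tag{6}$$

The remainder $Q_s-Q_s[W]$ is semidefinite of complementary rank, and its column space meets $W$ trivially. Two facts follow.

- **(F1)** For any subspaces $W_s$, $\mathcal Z(Q_1[W_1],\dots,Q_S[W_S])\subseteq\mathcal Z(Q)$.
- **(F2)** If $D\in\mathcal Z(Q)$ and $\operatorname{col}D\subseteq W$, then $D\in\mathcal Z(Q_1[W],\dots,Q_S[W])$. Indeed, $Q_s[W]+D$ and the remainder have independent column spaces, so their numbers of positive and negative eigenvalues add.

*Two studies.* For nonzero $a,b$, put $a_\theta=a\cosh\theta+b\sinh\theta$ and $b_\theta=a\sinh\theta+b\cosh\theta$. Then

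$$D_\theta=a_\theta a_\theta^{\rm T}-aa^{\rm T}=b_\theta b_\theta^{\rm T}-bb^{\rm T} \tag{7}$$

is a curve in $\mathcal Z(aa^{\rm T},bb^{\rm T})$ with derivative $ab^{\rm T}+ba^{\rm T}\ne0$ at zero. Short each $Q_s$ to a line in $U_s$ and apply (F1).

*Three studies, Case 1: condition (a) holds.* Then $U_1\cap(U_2+U_3)=\{0\}$. Put $Z=U_2\cap U_3$. The form $|z|_2^2-|z|_3^2$ vanishes on $Z$ only at zero, so it is definite, say positive. By (6), $Q_3[Z]-Q_2[Z]$ is positive semidefinite with column space $Z$.

Let $D\in\mathcal Z(Q)$. By Lemma 1(c), $\operatorname{col}D$ lies in $(U_1+U_2)\cap(U_1+U_3)=U_1+Z$. This space meets both $U_2$ and $U_3$ in $Z$. By (F2), $Q_2[Z]+D\succeq0$, and

$$Q_3[Z]+D=(Q_2[Z]+D)+(Q_3[Z]-Q_2[Z])$$

has rank at most $\dim Z$. Its column space contains $Z$, so it equals $Z$. Hence $\operatorname{col}D\subseteq Z$. Since $Q_1[Z]=0$, (F2) now gives $D=0$.

*Case 2: $\mathcal R$ is spanned by a relation with three nonzero components.* The $U_s$ then meet pairwise trivially, and the $u_s$ span distinct lines in a plane $W$.

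Suppose $v=a_1+a_2=b_1+b_3=c_2+c_3$, where a subscript $s$ indicates membership in $U_s$. Then $(a_1-b_1,a_2,-b_3)$ and $(a_1,a_2-c_2,-c_3)$ are relations, so $v\in W$. By Lemma 1(c), (F1) and (F2), we may work in $W$ with the $2\times2$ matrices $u_su_s^{\rm T}/\ell_s^2$, where $\ell_s=|u_s|_s$.

The rank conditions read $\det D+u_s^{\rm T}\operatorname{adj}(D)u_s/\ell_s^2=0$. If $\det D=0$, the form $\operatorname{adj}D$ vanishes on three distinct lines, so $D=0$. Otherwise $G=-D^{-1}$ is the unique form with $u_s^{\rm T}Gu_s=\ell_s^2$ for all $s$. Its determinant in the basis $u_1,u_2$ is

$$\tfrac14(\ell_1+\ell_2+\ell_3)(\ell_2+\ell_3-\ell_1)(\ell_1+\ell_3-\ell_2)(\ell_1+\ell_2-\ell_3).$$

If this is positive, then $D\prec0$, and adding a rank-one matrix leaves a negative eigenvalue. If it is zero, no such $D$ exists. It is negative exactly when a triangle inequality fails. In that case $D$ is indefinite, so each $D+u_su_s^{\rm T}/\ell_s^2$ is singular and has a positive eigenvalue. This gives exactly one nonzero element of $\mathcal Z(Q)$.

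*Case 3: neither of the above.* After relabelling, one of five configurations occurs.

1. Some $z\ne0$ lies in all three $U_s$. Then $\theta zz^{\rm T}\in\mathcal Z(Q)$ for all $\theta\ge0$.

2. Only $U_2\cap U_3$ is nonzero among the pairwise intersections, and all relations have $u_1=0$. Since (a) fails, some $z\ne0$ in that intersection has $|z|_2=|z|_3$. Then $Q_2$ and $Q_3$ have the same short to $\langle z\rangle$, and (7) applies.

3. The triple intersection is zero, and there are nonzero $z\in U_1\cap U_2$ and $z'\in U_1\cap U_3$. Short the $Q_s$ to $\langle z,z'\rangle$, $\langle z\rangle$ and $\langle z'\rangle$. Use the basis $z,z'$.

4. Only $U_2\cap U_3$ is nonzero, containing $z\neq0$, and some relation has $u_1\ne0$. Then $u_2\notin U_3$ and $u_3\notin U_2$, so $u_2,u_3,z$ are independent. Use this basis, and short to $\langle u_1\rangle$, $\langle u_2,z\rangle$ and $\langle u_3,z\rangle$.

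5. All pairwise intersections are zero, and there are independent relations $u,v$. Then $u_1,v_1,u_2,v_2$ are independent. Use this basis, and short $Q_s$ to $\langle u_s,v_s\rangle$.

In configurations 3–5, work in the span of the stated basis. Near $D=0$, membership in $\mathcal Z$ is equivalent to the vanishing of one Schur complement per study. The derivative of that complement at zero is the restriction of the form $D$ to the kernel of the shorted matrix. The linearized equations are as follows.

| Configuration | Unknowns | Equations | Solutions |
|---|---|---|---|
| 3 | 3 | 2 | $D_{11}=D_{22}=0$ |
| 4 | 6 | 5 | $D_{11}=D_{12}=D_{22}=D_{33}=0$, $D_{13}=D_{23}$ |
| 5 | 10 | 9 | zero diagonal $2\times2$ blocks, skew off-diagonal block |

Each solution space is a line, so each derivative is surjective. The implicit function theorem gives a curve of solutions, and (F1) places it in $\mathcal Z(Q)$. ∎

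**Proof of Theorem 2.** *Step 1: the study-specific matrices.* In $\mathbb R^k\oplus\mathbb R^k$ put $g_i=(e_i,e_i)$, $h_i=(e_i,-e_i)$ and $V_i=\langle g_i,h_i\rangle$. Let $(t_{1i},\dots,t_{4i})=(1,2,3,3+i)$. For $y\in\{0,1\}^k$ define

$$P_s^y=\sum_i\frac{\{t_{si}g_i+(2y_i-1)h_i\}\{t_{si}g_i+(2y_i-1)h_i\}^{\rm T}}{4t_{si}}.$$

These matrices have rank $k$. Expanding,

$$P_s^y=\tfrac14\sum_i\big(t_{si}g_ig_i^{\rm T}+t_{si}^{-1}h_ih_i^{\rm T}\big)+\operatorname{diag}\big(y-\tfrac12,\tfrac12-y\big).$$

We claim that

$$\mathcal Z(P^y)=\{\operatorname{diag}(y'-y,\,y-y'):y'\in\{0,1\}^k\}. \tag{8}$$

The inclusion $\supseteq$ is immediate. For the converse, fix $C\in\mathcal Z(P^y)$, drop the superscript, and put $\tilde P_s=P_s+C$.

For $r\ne s$, the difference $P_r-P_s$ is invertible and indefinite on each $V_i$. Hence every $\tilde P_s$ has rank exactly $k$, the kernels are pairwise complementary, and $P_r-P_s$ maps $\ker\tilde P_r$ onto $\operatorname{col}\tilde P_s$. It follows that $\ker\tilde P_1$ is invariant under

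$$(P_1-P_4)^{-1}(P_3-P_4)(P_3-P_2)^{-1}(P_1-P_2).$$

Cross ratios are unchanged by $t\mapsto1/t$. This operator therefore acts on $V_i$ as the scalar $-i/(i+2)$. These scalars are distinct, so $\ker\tilde P_1$ is the sum of its intersections with the $V_i$. The same then holds for $\ker\tilde P_3$. Since $C=-P_s$ on $\ker\tilde P_s$, the matrix $C$ preserves each $V_i$.

No block of $\tilde P_s$ can vanish, because the block differences are indefinite. So every block has rank one. In the basis $g_i,h_i$, four times the block is

$$\begin{bmatrix}t_{si}+\alpha&\beta\\ \beta&1/t_{si}+\gamma\end{bmatrix},$$

with $\alpha,\beta,\gamma$ free of $s$. Thus $\gamma t^2+(1+\alpha\gamma-\beta^2)t+\alpha$ vanishes at $t=1,2,3$. This forces $\alpha=\gamma=0$ and $\beta=\pm1$, proving (8).

*Step 2: the shared matrix.* Let $\mathsf A$ be the adjacency matrix of the graph, and put $c=\|w\|^2-\kappa+\frac12$. Define the positive definite matrices

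$$\Psi=\Big(1-\frac1{4k}\Big)I+\frac{\mathsf A}{2k},\qquad \Phi=\frac I2+\frac{ww^{\rm T}}{2c},$$

and set

$$B^y=\{\Psi^{-1}-\operatorname{diag}(y)\}\oplus\{\Phi^{-1}-\operatorname{diag}(1-y)\}.$$

The sum $B^y+P_s^y$ does not depend on $y$.

By Schur complements, $\Psi^{-1}-\operatorname{diag}(y)\succ0$ exactly when the principal submatrix of $\Psi$ on $\{i:y_i=1\}$ is $\prec I$. This holds for an independent set. It fails otherwise, since an edge gives an eigenvalue of at least $1+1/(4k)$. Likewise, the second block is positive definite exactly when $\sum_iw_i^2(1-y_i)<c$. Hence $B^y\succ0$ if and only if $y\in\mathcal Y$.

Pad to $q=4k$, and take $L=[I\ I\ I]^{\rm T}$ and $\Delta=I$. Lemma 1 and (8) give the bijection.

*Step 3: hardness.* Start from the NP-complete question whether a graph has an independent set of size at least $\kappa$. Give its vertices weight one, and add a vertex of weight $\kappa$ adjacent to all of them. The new vertex alone is a known element $y\in\mathcal Y$, which supplies the input $(B^y,P^y)$. This model is identifiable exactly when the answer is no. For $S>4$, repeat a study and pad further. ∎

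**Proof of Lemma 2.** We take $P_s=I-F_sF_s^{\rm T}$, with $P_1+P_2=I$. Any $C\in\mathcal Z(P)$ then has $I+2C\succeq0$. We may therefore write $I+C=(I+H)^{-1}$ with $I+H\succ0$. The two Schur complements of

$$\begin{bmatrix}(I+H)^{-1}&F_s\\F_s^{\rm T}&I\end{bmatrix}$$

show that $P_s+C$ has the same nullity and number of negative eigenvalues as

$$I-F_s^{\rm T}(I+H)F_s. \tag{9}$$

*Four studies create the variables.* Let $T=\operatorname{diag}(1,1,2,2,\dots,m,m)$. Let $F_1,\dots,F_4$ be orthonormal bases of the subspaces

$$\{(u,0)\},\qquad\{(0,u)\},\qquad\{(u,u)\},\qquad\{(u,Tu)\}$$

of $\mathbb R^{2m}\oplus\mathbb R^{2m}$. By (9), the constraint for $s\le4$ is $F_s^{\rm T}HF_s=0$. The first two constraints make the diagonal blocks of $H$ zero. The third makes its off-diagonal block $X$ skew, and the fourth gives $XT=TX$. So $X$ is a direct sum of $m$ skew $2\times2$ blocks.

After reordering and changing signs of the standard basis vectors, we obtain an orthonormal basis $e_a,f_a,e_a',f_a'$, $a=1,\dots,m$, in which

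$$H=\sum_ax_a\big(e_af_a^{\rm T}+f_ae_a^{\rm T}+e_a'f_a'^{\rm T}+f_a'e_a'^{\rm T}\big). \tag{10}$$

The $x_a$ are free, and $I+H\succ0$ means that all $|x_a|<1$.

*The fifth study imposes the equations.* Index the terms of the system by $a$. Let $i(a)$ be the unknown in term $a$. Let $c_a$ be its coefficient if the term is linear, and zero if it is a square. Let the permutation $\sigma$ cycle through the terms of each unknown. For each term $a$ and each equation $E$, put

$$w_a'=e_a'+f_a'+e_{\sigma(a)}'-f_{\sigma(a)}',\qquad w_E=\sum_{a\in E}\big(e_a+\tfrac12c_af_a\big).$$

The columns of $F_5$ are the normalized $w_a'$, the normalized $w_E$, and $f_a/\sqrt2$ for each squared term $a$. These columns are orthogonal. Hence $P_5$ has eigenvalues in $\{0,1/2,1\}$, and its kernel is spanned by the $w_a'$ and $w_E$.

Under (10), the matrix (9) for $s=5$ is block diagonal, with one block for each of these kernel vectors.

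- For $w_a'$ the block is the scalar $(x_{\sigma(a)}-x_a)/2$.
- For a linear equation it is $-\lambda_E/\|w_E\|^2$, where $\lambda_E=\sum_{a\in E}c_ax_a$.
- For an equation with squared term $b$ it is

$$\begin{bmatrix}-\lambda_E/\|w_E\|^2&-x_b/(\sqrt2\|w_E\|)\\-x_b/(\sqrt2\|w_E\|)&1/2\end{bmatrix},\qquad\text{with determinant }-\frac{\lambda_E+x_b^2}{2\|w_E\|^2}. \tag{11}$$

Each block has nullity at most one, and is positive semidefinite when singular. The fifth constraint therefore holds exactly when all blocks are singular. This says that $x_a=y_{i(a)}$ for a solution $y$ of the system. Substituting $x_a=y_{i(a)}$ in (10) defines $H(y)$.

The first four ranks are $2m$, and the fifth lies between $2m$ and $3m$. No square roots remain in $F_sF_s^{\rm T}$, which gives the last assertion. ∎

**Proof of Theorem 3.** Polynomial equations without constant terms can be made elementary by introducing an unknown for each monomial. A product $y=uv$ is expressed by

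$$r=u+v,\quad r'=u-v,\quad \rho=r^2,\quad \rho'=r'^2,\quad 4y=\rho-\rho'.$$

Each new unknown is a polynomial in the original ones and vanishes at zero. If the original unknowns lie in $[-1/8,1/8]$, then all unknowns lie in $[-1/4,1/4]$.

Apply Lemma 2, pad to $q=11m$, and take $B=I$. The condition $C\prec I$ becomes $\max_i|y_i|<1/2$. So $\mathcal I$ is homeomorphic to the set of solutions in that open cube.

(a) Translate and scale the algebraic set so that it contains zero and its coordinates lie in $[-1/8,1/8]$. All solutions then lie in the cube.

(b) It is complete for $\exists\mathbb R$, the class complementary to $\forall\mathbb R$, to decide whether a system of rational quadratic equations has a solution $x$ in the closed unit ball (Schaefer, 2013). Homogenize such a system with a variable $x_0$, and add the equation $x_0^2=\|x\|^2+u^2$.

The new system has a nonzero solution exactly when the original has a solution in the ball. By homogeneity, it then has nonzero solutions arbitrarily close to zero. So $\mathcal I=\{\Sigma\}$ when the original has no such solution, and otherwise $\Sigma$ is not isolated in $\mathcal I$. For $S>5$, repeat a study and pad.

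For membership, Lemma 1 expresses non-identifiability as the existence of $C\ne0$, of $q\times q_s$ matrices $X_s$, and of $G,G'$, such that $P_s+C=X_sX_s^{\rm T}$, $B-C=GG^{\rm T}$ and $GG'=I$. This is an existential formula of polynomial size. ∎

### A.2 Proofs of the Contraction and Computation Results

**Proof of Lemma 3.** Under $\mathrm{DL}(a)$, the entries of $\Lambda$ are Laplace variables with i.i.d. gamma scales. They are therefore i.i.d., with a positive density $\pi_1$ that is finite away from zero and decreasing in absolute value. The remaining prior factors are positive, continuous and rotation invariant. It suffices to bound

$$\int\prod_{j,h}\pi_1\{(\Lambda O)_{jh}\}\,dO$$

for $\Lambda$ near $\Lambda_0$. Monotonicity gives the lower bound.

The map $(\Lambda,O)\mapsto\Lambda O$ is a submersion. By the parametric transversality theorem, for almost every $\Lambda_0$ the map $O\mapsto\Lambda_0O$ is transverse to all coordinate subspaces.

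Fix such a $\Lambda_0$ and any $O_0$. Consider the entries of $\Lambda O$ that vanish at $(\Lambda_0,O_0)$. They form part of a local coordinate system for $O$, with Jacobian bounded away from zero uniformly for $\Lambda$ near $\Lambda_0$. The other entries stay away from zero. Since $\int\pi_1=1$, the integral over a neighbourhood of $O_0$ is uniformly bounded. Compactness of the orthogonal group completes the proof. ∎

**Proof of Theorem 4.** Write $\mu=(\Sigma_1,\dots,\Sigma_5)$, with true value $\mu_0$. The matrices $P_s$ are the padded true ones.

*Step 1: a nearly invisible curve.* For $|t|\le1/3$ let $y_j(t)=t^{2^{j-1}}$, and put $C(t)=\{I+H(y(t))\}^{-1}-I$. All equations in (4) hold except the last, where $y_k^2=t^K$.

Let $e$ be the unit vector $w_E$ of the last equation, and put $\beta(t)=t^K/(1+t^K)$. Adding $\beta ee^{\rm T}$ to $P_5$ multiplies the column $e$ of $F_5$ by $\sqrt{1-\beta}$. The corresponding block (11) then has determinant $\{\beta-(1-\beta)t^K\}/2=0$. Therefore

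$$B(t)=I-C(t),\qquad P_s(t)=P_s+C(t)\ \ (s\le4),\qquad P_5(t)=P_5+C(t)+\beta(t)ee^{\rm T},$$

together with $L=\Lambda_0$ and $\Delta=\Delta_0$, is a smooth curve of parameters (2) with the true ranks. Along it,

$$\mu(t)-\mu_0=\beta(t)v,\quad v=(0,0,0,0,\Lambda_0ee^{\rm T}\Lambda_0^{\rm T}),\qquad \|\Sigma(t)-\Sigma_0\|_2\ge s_{\min}^2(\Lambda_0)\frac{|t|}{1-|t|}. \tag{12}$$

*Step 2: proof of (b).* Take $t=\min\{1/3,\varepsilon_n\}$. The true $\Sigma_5$ dominates $\Lambda_0ee^{\rm T}\Lambda_0^{\rm T}$, so $b=\beta(t)e^{\rm T}\Lambda_0^{\rm T}\Sigma_5^{-1}\Lambda_0e$ is at most $t^K$. The Kullback–Leibler divergence of the perturbed law of the data from the true law is

$$\tfrac12n_5\{b-\log(1+b)\}\le\tfrac14nt^{2K}\le\tfrac14.$$

By Pinsker's inequality, the total variation distance is below $1/2$. By (12), the shared covariances differ by more than $s_{\min}^2(\Lambda_0)t$.

Both strict inequalities survive a small perturbation that gives $[A_1\ \cdots\ A_5]$ full column rank. Call the perturbed parameter $\Theta_1$. Its shared covariance is identifiable by Theorem 1. Le Cam's two-point argument gives (b).

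*Step 3: local coordinates.* Near the truth, $(\Lambda\Lambda^{\rm T},\Gamma_1,\dots,\Gamma_5)$ has a unique representation $(LBL^{\rm T},L\tilde P_1L^{\rm T},\dots,L\tilde P_5L^{\rm T})$ with $L=\Lambda_0+X$ and $\Lambda_0^{\rm T}X=0$. Explicitly,

$$B=\Lambda_0^+\Lambda\Lambda^{\rm T}\Lambda_0^{+{\rm T}},\qquad L=\Lambda\Lambda^{\rm T}\Lambda_0^{+{\rm T}}B^{-1},\qquad \tilde P_s=\Lambda_0^+\Gamma_s\Lambda_0^{+{\rm T}}.$$

The tuple $(X,B,\tilde P,\Delta)$ ranges over a smooth manifold $\mathcal M$. For a tangent vector at the truth, the form $\dot P_s$ vanishes on $\ker P_s$, and

$$\dot\Sigma_s=\dot X(I+P_s)\Lambda_0^{\rm T}+\Lambda_0(I+P_s)\dot X^{\rm T}+\Lambda_0(\dot B+\dot P_s)\Lambda_0^{\rm T}+\dot\Delta.$$

We claim that $\dot\mu=\alpha v$ forces $\alpha=0$, and forces the vector to be tangent to the curve of Step 1.

By the row-deletion property, for each $j$ there are $u,u'\perp\operatorname{col}\Lambda_0$ with $u_j=u'_j=1$ and otherwise disjoint supports. Then $0=u^{\rm T}\dot\Sigma_1u'=\dot\Delta_{jj}$. Projecting $\dot\Sigma_1$ on the left onto $(\operatorname{col}\Lambda_0)^\perp$ next gives $\dot X=0$.

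Thus the form $\dot B=-\dot P_s$ vanishes on $\ker P_s$ for $s\le4$. The first two kernels contain the padding coordinates and together span $\mathbb R^q$. So the padding rows of $\dot B$ vanish, and $\dot B$ has the form (10) with some coefficients $\dot x_a$.

Finally, the form $\dot P_5=\alpha ee^{\rm T}-\dot B$ vanishes at each $w_a'$ and $w_E$. The $w'_a$ give $\dot x_a=\dot y_{i(a)}$ for some $\dot y$. The first $k-1$ equations give $\dot y_2=\dots=\dot y_k=0$, and the last gives $\alpha=0$. This proves the claim.

The curve has nonzero velocity. Choose coordinates $(t,z)\in\mathbb R\times\mathbb R^\nu$ on $\mathcal M$ in which it is the $t$-axis. As $(t,z)\to0$,

$$\mu(t,z)-\mu_0=\beta(t)v+\partial_z\mu(0)z+o(\|z\|).$$

By the claim, $(\alpha,z)\mapsto\alpha v+\partial_z\mu(0)z$ is injective. On a small enough chart we therefore have, with positive constants,

$$\|\mu-\mu_0\|\asymp|t|^K+\|z\|,\qquad c|t|-c'\|z\|\le\|\Sigma-\Sigma_0\|_2\le c'(|t|+\|z\|). \tag{13}$$

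Outside the chart, $\|\mu-\mu_0\|$ is bounded away from zero. To see this, take a sequence with $\mu\to\mu_0$. The semidefinite summands $\Lambda\Lambda^{\rm T}$, $\Gamma_s$ and $\Delta$ are bounded, and each limit point satisfies the hypotheses of (5). Since $\mathcal Z(P)=\{0\}$, the summands converge to their true values. So the sequence eventually lies in the chart.

*Step 4: proof of (a).* Over the chart, the map from $\Theta$ to $\mathcal M$ is a proper submersion whose fibres are the rotation orbits. Rotations preserve Lebesgue measure. The prior density of $(t,z)$ is thus the average in (D1) times a smooth positive function. On a small chart it is bounded above and away from zero.

Let $\hat\mu=(\hat\Sigma_s)_s$ collect the sample second-moment matrices. For large $n$ the likelihood is proportional to $e^{-\ell_n(\mu)}$, where

$$\ell_n(\mu)=\tfrac12\sum_sn_s\sum_j(\psi_{sj}-1-\log\psi_{sj})$$

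and the $\psi_{sj}$ are the eigenvalues of $\Sigma_s^{-1}\hat\Sigma_s$. For $\hat\mu$ near $\mu_0$, this gives $\ell_n\gtrsim n\min\{1,\|\mu-\hat\mu\|^2\}$ for all $\mu$. It also gives $\ell_n\lesssim n\|\mu-\hat\mu\|^2$ for $\mu$ near $\mu_0$.

Fix $\rho$, and work on the event $\|\hat\mu-\mu_0\|\le\rho n^{-1/2}$, which has probability $1-O(\rho^{-2})$. Integrate over $|t|\le\varepsilon_n$ and $\|z\|\le n^{-1/2}$. By (13), the normalizing constant $\int e^{-\ell_n}d\Pi$ is at least $c_\rho\varepsilon_nn^{-\nu/2}$. The complement of the chart contributes at most $e^{-cn}$, so its posterior mass vanishes.

On the chart, (13) bounds the posterior density of $(\tau,\zeta)=(t/\varepsilon_n,\sqrt n\,z)$ by

$$C_\rho\exp\{-c(\tau^{2K}+\|\zeta\|^2)\}.$$

So $(\tau,\zeta)$ is tight, and $\{|\tau|\le\eta\}$ has mass $O(\eta)$, uniformly in large $n$. Since $n^{-1/2}=o(\varepsilon_n)$, the second part of (13) gives the assertion on this event. Letting $\rho\to\infty$ proves (a). ∎

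**Proof of Corollary 1.** For each $k$ take $d=3q$, $\Delta_0=I$, sample sizes as equal as possible, and the prior of CDX with $a=1/(dq)$. Choose $\Lambda_0$ of norm at most one, with no zero entries, satisfying (C1) and the conclusion of Lemma 3.

By Theorem 4(a) there is $N_k$ such that, for $n\ge N_k$, the expected posterior mass of $\{\|\Sigma-\Sigma_0\|_2\le n^{-1/2^k}\}$ is at most $1/k$. For large $n$, let $k_n$ be the largest $k\le\log\log n$ with $N_k\le n$. Then $k_n$ is nondecreasing and unbounded, which gives the stated limit.

It remains to check the hypotheses of CDX, with $s_n=d_n=3q_n$, $q_{0n}=q_n=22k_n$ and $c_n=\log n$. We have $\|\Lambda_0\|_2^2=o(c_n/q_n)$ and $\|A_{0s}\|_2^2=1=o(q_n)$. Their conditions (C1)–(C5) and (D1) then follow by substitution. Each term in their condition (D2) contains a factor of at least $(d_nq_n)^{(\log n)^2}$, which exceeds every power of $n$. ∎

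**Proof of Corollary 2.** By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm can find the satisfying assignment of every 3-CNF formula that has exactly one.

Given a formula, make a vertex for each pair consisting of a clause and a satisfying assignment of that clause's variables. Join inconsistent pairs. Take unit weights, and let $\kappa$ be the number of clauses. Then $\mathcal Y$ is in bijection with the satisfying assignments.

The matrices $\Sigma_s$ of Theorem 2 are computed without knowing an element of $\mathcal Y$. If $\mathcal Y=\{y\}$, then $\Sigma$ is identifiable, and $\Sigma_{ii}=(\Psi^{-1})_{ii}+1-y_i$ for $i\le k$. An estimate with spectral error below $1/2$ therefore reveals $y$ by rounding. ∎
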